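# On the Horizon Dependence of Learning in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the total reward is normalized, a time-homogeneous Markov decision process (MDP) can be learned from a number of episodes that does not depend on the horizon $H$. For the tractable classes of partially observable MDPs (POMDPs), the dependence on $H$ has remained undetermined. We find the exact exponent for revealing POMDPs, and we also treat POMDPs whose latent states are disclosed in hindsight. For learners that are polynomial in the size of the model, and up to logarithmic factors, we show: (1) time-homogeneous revealing POMDPs require $H/\varepsilon^2$ episodes in the one-step case and $H^2/\varepsilon^2$ in the multi-step case, and these numbers suffice; (2) for time-inhomogeneous models the optimal rates are $H^2/\varepsilon^2$ and $H^3/\varepsilon^2$, which closes the gap between the known bounds $H$ and $H^3$; (3) with hindsight, a polylogarithmic dependence on $H$ suffices, but no polynomial bound is entirely free of $H$.

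## 1 Introduction

Agents in robotics, medicine and dialogue act for many steps while seeing only part of the state. POMDPs are the standard model for such tasks. Learning a general POMDP can take exponentially many episodes (Krishnamurthy et al., 2016), so the theory concentrates on subclasses. In *revealing* POMDPs, the law of the next few observations determines the law of the state (Jin et al., 2020; Liu et al., 2022). In *hindsight observable* POMDPs, the latent states are disclosed after each episode (Lee et al., 2023).

Jiang and Agarwal (2018) asked whether the number of episodes must grow polynomially in $H$ when the total reward of an episode is at most one. For time-homogeneous MDPs the answer is no. Wang et al. (2020) obtained a polylogarithmic dependence. Li et al. (2021) removed $H$ at a cost exponential in the number of states, and Zhang et al. (2022) removed it at polynomial cost; see also Zhou et al. (2026). We take up the question under partial observability:

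***Q.1) Which power of the horizon is needed to learn a revealing POMDP?***

***Q.2) Does seeing the states in hindsight restore horizon-free learning?***

A POMDP $\theta$ has $S$ states, $A$ actions and $O$ observations. It is given by an initial law $\mu$ and column-stochastic matrices $\mathbb T_{t,a}$ and $\mathbb O_t$. An episode starts from $s_1\sim\mu$ and evolves by
$$o_t\sim\mathbb O_t(\cdot,s_t),\qquad a_t\sim\pi(\cdot\mid o_1,a_1,\dots,o_t),\qquad s_{t+1}\sim\mathbb T_{t,a_t}(\cdot,s_t).$$
We write $P_\theta^\pi$ for the law of $(o_1,a_1,\dots,a_{H-1},o_H)$. The model is *homogeneous* if its matrices do not depend on $t$. The value of $\pi$ is $\mathbb E\sum_t r(o_t)$ for a known $r\ge0$. An $(\varepsilon,\delta)$-*learner* for a class plays $n$ episodes and, for every model in the class, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.

**Our Contribution.** Let $m$ be the number of observations needed to reveal the state (Assumption 2 below), and put
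$$\kappa=1+\mathbb 1\{m\ge2\}+\mathbb 1\{\text{the class is inhomogeneous}\}.$$

**Theorem 1 (informal).** *Up to logarithmic factors and polynomial factors in the size of the model, $H^\kappa/\varepsilon^2$ episodes are necessary and sufficient to learn revealing POMDPs.*

So the polynomial lower bound that Jiang and Agarwal asked for, which fails for MDPs, holds once the state is observed through noise.

The answer to Q.2 is negative. With hindsight, $\log^3H$ dependence suffices. However, there are models of size polynomial in $w$ that need $2^{w-2}$ episodes when $H$ is large.

**Comparison with Existing Results.** Chen et al. (2023a) give upper bounds of order $H^2$ times a log covering number. This is $H^3$ for inhomogeneous models and $H^2$ for homogeneous ones. Chen et al. (2023b) give lower bounds linear in $H$ for inhomogeneous models. The revealing conditions in these works agree with ours up to polynomial factors when $m$ is fixed.

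*Table 1: Dependence of the number of episodes on $H$, ignoring logarithms.*

| | Earlier lower bound | Earlier upper bound | Theorem 1 |
|---|---|---|---|
| **(I)** homogeneous, $m=1$ | none known to us | $H^2$ | $H$ |
| **(II)** homogeneous, $m\ge2$ | none known to us | $H^2$ | $H^2$ |
| **(III)** inhomogeneous, $m=1$ | $H$ | $H^3$ | $H^2$ |
| **(IV)** inhomogeneous, $m\ge2$ | $H$ | $H^3$ | $H^3$ |

All four lower bounds are new, as are the upper bounds in (I) and (III). Our proof also recovers the known upper exponents in (II) and (IV). We do not improve the dependence on $S$, $A$ and $O$.

For hindsight observability, the bounds of Lee et al. (2023) are polynomial in $H$. Zhou et al. (2023) obtain a polylogarithmic dependence for latent MDPs, in which the hidden variable stays fixed during an episode.

**Notations.** $\mathrm{TV}$ is total variation distance, and $\mathsf h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$, so that $\mathrm{TV}\le\sqrt2\,\mathsf h$. The symbol $\mathrm{poly}$ denotes a factor at most $(2SAO/\alpha)^C$, where $C$ depends only on $m$ and may change between occurrences. In the hindsight setting it denotes $(2SAO)^C$ with $C$ absolute. We write $\mathbb M^\dagger$ for the pseudoinverse and $\sigma_S$ for the $S$-th singular value.

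## 2 Horizon Dependence of Revealing POMDPs

We use two standard assumptions. Throughout, $H>m$.

**Assumption 1.** Under every policy, $\sum_t r(o_t)\le1$ almost surely.

Let $\mathbb M_t$ have rows indexed by $(o_t,a_t,\dots,o_{t+m-1})$ and columns indexed by states. Its entry is the probability of these $m$ observations when these $m-1$ actions are played from that state at time $t$. For $m=1$ we have $\mathbb M_t=\mathbb O_t$.

**Assumption 2** (Liu et al., 2022)**.** For a known $\alpha\in(0,1]$, we have $\sigma_S(\mathbb M_t)\ge\alpha$ for all $t\le H-m+1$.

The next two theorems are the formal version of Theorem 1.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$. In each of the cases (I)–(IV), the class of POMDPs satisfying Assumptions 1 and 2 has an $(\varepsilon,\delta)$-learner with*
$$n\le\mathrm{poly}\cdot\frac{H^\kappa}{\varepsilon^2}\log^3\frac{H}{\varepsilon\delta}.$$

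**Theorem 3.** *Let $\varepsilon\le1/8$, $L=\lceil4\log_2(H/\varepsilon)\rceil$ and $H\ge4L$. In each of the cases (I)–(IV) there is a family satisfying Assumptions 1 and 2 on which every $(\varepsilon,1/10)$-learner has*
$$n+1\ge c\,\frac{(H/L)^\kappa}{\varepsilon^2},$$
*where $c>0$ is absolute. The parameters of the family are:*

- *$A\le3$;*
- *$S,O\le2L+6$ in the homogeneous cases, and $S,O\le6$ otherwise;*
- *$\alpha=1/(2L+1)$ if $m=1$, and $\alpha=1/2$ if $m\ge2$.*

All these size parameters are $O(\log(H/\varepsilon))$. Hence no bound of the form $\mathrm{poly}(S,A,O,1/\alpha,1/\varepsilon)\,H^{\kappa'}$ holds with $\kappa'<\kappa$.

**Remark 1.** A small $\alpha$ is not essential when $m=1$. For every $\eta>0$, the lower bound holds with $\alpha=1/2$ and a constant number of actions, at the cost of a factor $(H/\varepsilon)^\eta$.

The exponents have a simple reading. A success probability $\varepsilon$ can be spread over about $H$ opportunities, each of probability $\varepsilon/H$. Detecting so rare an event through noise takes $(H/\varepsilon)^2$ looks. An episode offers about $H$ looks when $m=1$, but possibly only one when $m\ge2$. An inhomogeneous model can pose about $H$ separate problems of this kind.

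## 3 Proof of Main Results

We state the main lemmas and derive the theorems from them. The lemmas are proved in Appendix A.

### 3.1 Upper bound

Let $\ell=1$ for homogeneous classes and $\ell=H$ otherwise. Let $g=1$ if $m=1$ and $g=H$ otherwise. Then $H^\kappa=\ell gH$. Put $\iota=\log\big(nHSAO/(\alpha\varepsilon\delta)\big)$.

Each policy $\pi$ defines a one-episode *experiment*. If $m=1$, it runs $\pi$. If $m\ge2$, it draws $t\in\{0,\dots,H-m\}$ and a string of $m-1$ actions uniformly. It chooses $a_1,\dots,a_t$ by $\pi$, plays the string, and then plays a fixed action. The draw is recorded with the trajectory.

The learner uses likelihood confidence sets, as in Liu et al. (2022). Let $\mathcal G$ be the finite set of models from Lemma 1, and let $\beta=\log(4|\mathcal G|/\delta)$. For $k=1,\dots,n$:

1. Let $\mathcal C_k$ consist of the models in $\mathcal G$ whose log-likelihood on the first $k-1$ records is within $\beta$ of the maximum.
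2. Find $\pi_k$ maximizing $\max_{\theta,\theta'\in\mathcal C_k}\mathrm{TV}(P_\theta^{\pi},P_{\theta'}^{\pi})$.
3. If this maximum is at most $\varepsilon/4$, stop and return an optimal policy of any model in $\mathcal C_k$. Otherwise perform the experiment of $\pi_k$.

For a reference model $\theta^\circ$, let $\mathsf h_\pi(\theta)$ be the Hellinger distance between the laws of the record of $\pi$ under $\theta$ and under $\theta^\circ$.

**Lemma 1.** *Every class has a subset $\mathcal G$ with $\log|\mathcal G|\le\mathrm{poly}\cdot\ell\iota$ such that each model of the class is within total variation $\varepsilon\delta/(8n)$ of some $\theta^\circ\in\mathcal G$. This holds under all policies, with the latent states included. If the data come from $\theta^\circ\in\mathcal G$, then with probability at least $1-\delta/2$, for all $k$,*
$$\theta^\circ\in\mathcal C_k\qquad\text{and}\qquad\sum_{j<k}\mathsf h_{\pi_j}^2(\theta)\le2\beta\quad\text{for all }\theta\in\mathcal C_k.\tag{1}$$

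The cover comes from Lipschitz continuity in the parameters. When parameters are shared across time, the length enters only through a logarithm. Chen et al. (2019) use this argument for recurrent networks, and Liu et al. (2022) use a similar cover for POMDPs.

Next we compare the error of a model with the information that an experiment gives about it.

**Lemma 2.** *Fix $\theta^\circ$. There is a set of at most $2\ell$ indices $i$. Each index has a space $\mathbb R^{D_i}$ with $D_i\le\mathrm{poly}$, vectors $\Delta^i(\theta)$ with $\|\Delta^i(\theta)\|_\infty\le\mathrm{poly}$, and seminorms $|\cdot|_{\pi,i}\le\mathrm{poly}\cdot H\|\cdot\|_\infty$ that do not depend on $\theta$. For all $\pi$ and all $\theta$ in the class,*
$$\mathrm{TV}(P_\theta^\pi,P_{\theta^\circ}^\pi)\le\mathrm{poly}\sum_i|\Delta^i(\theta)|_{\pi,i}.\tag{2}$$
*Moreover, with $\Gamma=\mathrm{poly}\cdot gH/\ell$, there are numbers $u_i=u_i(\pi,\theta)\ge0$ such that*
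$$|\Delta^i(\theta)|_{\pi,i}\le u_i+\Gamma\,\mathsf h_\pi^2(\theta),\qquad\sum_iu_i^2\le\Gamma\,\mathsf h_\pi^2(\theta).\tag{3}$$

For $m=1$, the gain in (3) is that the squared prediction errors of all $H$ steps are charged to a single Hellinger distance. The last ingredient transfers information between policies. It combines the pigeonhole argument of Russo and Van Roy (2013) with a volume bound.

**Lemma 3.** *Let $|\cdot|_1,\dots,|\cdot|_n$ be seminorms on $\mathbb R^D$ bounded by $R\|\cdot\|_\infty$, where $R\ge1$. For each $k$ there are $N_k\ge0$ disjoint, possibly empty, sets $G\subseteq\{1,\dots,k-1\}$, each satisfying*
$$|x|_k\le2D\max\Big\{\|x\|_\infty/n,\ \max_{j\in G}|x|_j\Big\}\quad\text{for all }x.\tag{4}$$
*They can be chosen so that $\sum_k(N_k+1)^{-1}\le1+D\log_2(nR)(1+\log n)$.*

*Proof of Theorem 2.* By Lemma 1 and coupling, we may assume that the data come from some $\theta^\circ\in\mathcal G$, at a cost of $\delta/2$ in probability. Assume also that (1) holds. If the learner stops, its model is within $\varepsilon/4+\varepsilon/8$ of the true one under every policy, so its output is $\varepsilon$-optimal.

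Suppose it never stops. Then for each $k\le n$ some $\theta_k\in\mathcal C_k$ has
$$\mathrm{TV}(P_{\theta_k}^{\pi_k},P_{\theta^\circ}^{\pi_k})>\varepsilon/8.\tag{5}$$
For each $i$, apply Lemma 3 to the seminorms $|\cdot|_{\pi_k,i}$ to obtain numbers $N_{k,i}$. By averaging, some $k$ satisfies $\sum_i(N_{k,i}+1)^{-1}\le\mathrm{poly}\cdot\ell\iota^2/n$. This is less than one for the $n$ chosen below. So every $N_{k,i}\ge1$, and
$$W:=\sum_iN_{k,i}^{-1}\le\mathrm{poly}\cdot\ell\iota^2/n.$$

Average (4) over the $N_{k,i}$ disjoint sets. By (3), Cauchy–Schwarz and (1),
$$|\Delta^i(\theta_k)|_{\pi_k,i}\le\mathrm{poly}\cdot\Bigg[\frac1n+\Bigg(\frac1{N_{k,i}}\sum_{j<k}u_i(\pi_j,\theta_k)^2\Bigg)^{1/2}+\frac{2\Gamma\beta}{N_{k,i}}\Bigg].$$
We also have $\sum_i\sum_{j<k}u_i(\pi_j,\theta_k)^2\le2\Gamma\beta$. Summing over $i$ and using Cauchy–Schwarz and (2) gives
$$\mathrm{TV}(P_{\theta_k}^{\pi_k},P_{\theta^\circ}^{\pi_k})\le\mathrm{poly}\cdot\Big(\ell/n+\sqrt{W\Gamma\beta}+W\Gamma\beta\Big).$$
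Here $W\Gamma\beta\le\mathrm{poly}\cdot H^\kappa\iota^3/n$. This contradicts (5) once $n\ge\mathrm{poly}\cdot H^\kappa\iota^3/\varepsilon^2$. Since $\iota$ is logarithmic in $n$, the stated number of episodes suffices. ∎

### 3.2 Lower bound

Chen et al. (2023b) hide a rarely entered combination lock behind noisy observations. We use many such locks in each episode, each entered far more rarely.

Split time into blocks of $L+1$ steps, with phases $0,\dots,L$. There are $M=\lfloor(H-1)/(L+1)\rfloor\ge H/(4L)$ complete blocks, followed by an incomplete one. Each block has a key $z\in\{1,\dots,A_0\}^L$. Put $q=4\varepsilon/M$.

The states *idle* and *armed* are hidden, while the goal $\star$ and the absorbing sink $\bot$ are observed exactly. An episode starts idle. The actions $1,\dots,A_0$ act as follows.

- At phase $0$, a hidden state becomes armed with probability $q$ and idle otherwise.
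- At phase $i\ge1$, idle stays idle. Armed becomes idle unless the action is $z_i$. In that case it stays armed, or moves to $\star$ if $i=L$.
- The state $\star$ pays reward one and moves to $\bot$. There is no other reward.

A *noisy bit* equals the indicator of being armed with probability $(1+\alpha)/2$. In the *passive* version, used for $m=1$, hidden states emit a noisy bit. In the *probe* version, used for $m\ge2$, they emit a blank. There, one extra action, the probe, leads from a hidden state to a visible state showing a noisy bit, and then to $\bot$.

In the inhomogeneous family the $M$ keys are arbitrary, and the incomplete block is never armed. In the homogeneous family all blocks share one key, and the phase is stored in the hidden state and shown in the observation.

The sizes are as in Theorem 3, and Assumption 1 holds. For Assumption 2, consider the emission matrix in the passive version, and the rows of $\mathbb M_t$ that use only probes in the probe version. Apart from zero rows, this matrix is block diagonal with blocks $(1)$ and $\frac12\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix}$. Hence $\sigma_S(\mathbb M_t)\ge\alpha$.

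**Lemma 4.** *Let $\varepsilon\le1/8$, $H\ge4L$ and $\rho=(1+\alpha)/(1-\alpha)$. Put $\Lambda=\rho^L$ in the passive version and $\Lambda=\rho$ in the probe version. Every $(\varepsilon,1/10)$-learner for the family has*
$$n+1\ge\min\Big\{\frac{A_0^L}{32\Lambda M},\ \frac{M^\kappa}{2^{14}\Lambda^3\varepsilon^2}\Big\}.$$

With $A_0=2$ and the parameters of Theorem 3, we have $\Lambda\le3$ and $A_0^L\ge(H/\varepsilon)^4$. The second term is then the smaller one, which proves Theorem 3. For Remark 1, take $\alpha=1/2$ and $L=\lceil4\log_{A_0}(H/\varepsilon)\rceil$. Then $\Lambda^3\le27(H/\varepsilon)^{12\log_{A_0}3}$, and it suffices to take $A_0$ large.

## 4 Extension to Hindsight Observability

We now consider homogeneous POMDPs under Assumption 1 alone. After each episode the learner is told $s_1,\dots,s_H$. During an episode it still sees only observations, and so does the policy it returns.

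**Theorem 4.** *With hindsight, for $\varepsilon,\delta\in(0,1/2)$ there is an $(\varepsilon,\delta)$-learner with $n\le\mathrm{poly}\cdot\varepsilon^{-3}\log^3\big(H/(\varepsilon\delta)\big)$.*

**Theorem 5.** *Let $w$ be sufficiently large, $J=2^w$ and $\log_4H\ge J^{6J}$. There is a family of homogeneous POMDPs satisfying Assumption 1, with at most $8w+37$ states, $(w+1)(w+3)$ actions and three observations, on which every $(1/10,1/10)$-learner with hindsight needs $n\ge2^{w-2}$ episodes.*

The proofs are in Appendix B. Theorem 5 shows that the polynomial horizon-free guarantee of Zhang et al. (2022) cannot be extended to hindsight observable POMDPs. For a given $H$, the largest admissible $w$ yields $\Omega(\log\log H/\log\log\log H)$ episodes, with models of size polynomial in $\log\log\log H$.

The hard family has a single unknown, the bias $p$ of a coin. The reward lies at the end of an exam with $J-1$ levels. Each level requires more precise knowledge of $p$ than the earlier levels can supply. An agent that saw the state could break the rules of the exam and toss the coin as often as it liked. However, exams are rare, and they are concealed among audits that punish any breach of the rules. The learner therefore gains only a bounded number of levels per episode on average. Checking one hidden random constraint is a device familiar from the hardness proofs of Papadimitriou and Tsitsiklis (1987).

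## 5 Discussions and Open Problems

**(I) The rate under hindsight.** Theorems 4 and 5 answer Q.2, but they leave a gap between roughly $\log\log H$ and $\log^3H$. They also leave open whether a horizon-free bound exists with superpolynomial dependence on the size of the model.

**(II) The other parameters.** Our polynomial factors are crude. The joint optimal dependence on $H$, $S$, $A$, $O$ and $\alpha$ is unknown.

**(III) Computation.** The upper bounds count episodes only. The learner searches over exponentially many models and policies.

## References

- Chen, F., Bai, Y. and Mei, S. (2023a). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. *ICLR*.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023b). Lower bounds for learning in revealing POMDPs. *ICML*.
- Chen, M., Li, X. and Zhao, T. (2019). On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.
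- Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Springer.
- Jiang, N. and Agarwal, A. (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Lee, J., Agarwal, A., Dann, C. and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.
- Li, Y., Wang, R. and Yang, L. F. (2021). Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12.
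- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Wang, R., Du, S. S., Yang, L. F. and Kakade, S. (2020). Is long horizon RL more difficult than short horizon RL? *NeurIPS*.
- Zhang, Z., Ji, X. and Du, S. S. (2022). Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*.
- Zhou, R., Wang, R. and Du, S. S. (2023). Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*.
- Zhou, R., Zhang, Z., Fazel, M. and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## A Proofs in Section 3

### A.1 The Hellinger process

The following is a discrete form of classical facts about Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma 5.** *Let $P$ and $P'$ be laws of a finite sequence $(y_t)$, with conditional laws $p_t$ and $p'_t$ given the past. Put*
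$$Z_t=\prod_{s\le t}\sqrt{p'_s(y_s)/p_s(y_s)},\qquad Q_t=\sum_{s\le t}\mathsf h^2(p_s,p'_s).$$
*Then $Z_te^{Q_t}$ is a $P$-supermartingale starting from one. The final value $Q$ satisfies $\mathbb E_P\min\{Q,1\}\le4\mathsf h^2(P,P')$.*

*Proof.* The $t$-th factor of $Z_t$ has conditional mean $1-\mathsf h^2(p_t,p'_t)\le e^{-\mathsf h^2(p_t,p_t')}$. This gives the first claim.

Write $Z$ for the final value and $\mathsf h=\mathsf h(P,P')$. We have $\mathbb E[Z(1+Q)]\le1$ and $\mathbb EZ=1-\mathsf h^2$, so $\mathbb E[ZQ]\le\mathsf h^2$. Since $\mathbb EZ^2\le1$, also $\mathbb E(1-Z)^2\le2\mathsf h^2$. Finally, $1\le2Z+(1-Z)^2$ implies $\min\{Q,1\}\le2ZQ+(1-Z)^2$. ∎

### A.2 Proof of Lemma 1

A model has at most $\ell d$ parameters in $[0,1]$, where $d=S+S^2A+SO$. Suppose two models differ by at most $\xi$ in every parameter. Coupling their $2H$ draws one at a time bounds the total variation by $H(S+O)\xi$ under any policy.

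Take $\xi=\varepsilon\delta/(8nH(S+O))$. Partition the parameter cube into at most $(2/\xi)^{\ell d}$ cells of side at most $\xi$, and keep one model from each cell that meets the class. This gives $\mathcal G$.

Let $\lambda_k(\theta)$ be the log-likelihood ratio of $\theta$ against $\theta^\circ$ on the first $k-1$ records. Both
$$e^{\lambda_k(\theta)}\qquad\text{and}\qquad\exp\Big(\tfrac12\lambda_k(\theta)+\sum_{j<k}\mathsf h_{\pi_j}^2(\theta)\Big)$$
are nonnegative supermartingales, the second by Lemma 5. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ none of them ever exceeds $e^\beta$. The first bound gives $\theta^\circ\in\mathcal C_k$. Every $\theta\in\mathcal C_k$ has $\lambda_k(\theta)\ge-\beta$, so the second gives (1). ∎

### A.3 Proof of Lemma 2

We use an observable-operator decomposition, as in Liu et al. (2022) and Chen et al. (2023a). Quantities of $\theta^\circ$ carry a circle, and those of $\theta$ carry no mark. Expectations are under $P^\pi_{\theta^\circ}$. Put $T=H-m$ and $\omega=\sqrt S/\alpha$. Then $\|\mathbb M_t^\dagger\|_{1\to1}\le\omega$ and $\|\mathbb M_t\|_{1\to1}=A^{m-1}$.

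Let $\tau_t=(o_1,a_1,\dots,o_t,a_t)$, and define
$$B_t(o,a)=\mathbb T_{t,a}\,\mathrm{diag}(\mathbb O_t(o,\cdot)),\qquad b(\tau_t)=B_t(o_t,a_t)\cdots B_1(o_1,a_1)\mu.$$
The posterior $x(\tau_t)$ of $s_{t+1}$ and the predictive law $p$ satisfy $x(\tau_0)=\mu$ and
$$B_t(o,a)\,x(\tau_{t-1})=p(o\mid\tau_{t-1})\,x(\tau_{t-1},o,a).$$
When $p(o\mid\tau_{t-1})=0$, we let the new posterior be any fixed distribution, and this identity still holds. For every vector $v$,
$$\sum_{o,a}\pi(a\mid\tau_{t-1},o)\,\|B_t(o,a)v\|_1\le\|v\|_1.\tag{6}$$

Set $G_t=\mathbb M_t^\dagger\mathbb M_t^\circ$. Define the residuals
$$\Delta_0=\mu-G_1\mu^\circ,\qquad\Delta_{T+1}=\mathbb M_{T+1}G_{T+1}-\mathbb M^\circ_{T+1},$$
$$\Delta_t(o,a)=B_t(o,a)G_t-G_{t+1}B_t^\circ(o,a)\qquad(1\le t\le T).$$
Measure them by the seminorms
$$|\Delta_0|_0=\|\Delta_0\|_1,\qquad|\Delta_{T+1}|_{T+1}=\mathbb E\|\Delta_{T+1}x^\circ(\tau_T)\|_1,$$
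$$|\Delta_t|_t=\mathbb E\sum_{o,a}\pi(a\mid\tau_{t-1},o)\,\|\Delta_t(o,a)x^\circ(\tau_{t-1})\|_1.$$
These seminorms depend only on $\pi$ and $\theta^\circ$.

In the inhomogeneous case each $t\in\{0,\dots,T+1\}$ is an index. In the homogeneous case $\Delta_1=\dots=\Delta_T$. There we use a single index, with vector $(\Delta_0,\Delta_1,\Delta_{T+1})$ and seminorm $\sum_t|\Delta_t|_t$. The stated bounds on dimensions, entries and seminorms follow from these formulas.

**Step 1: residuals control total variation.** Let $E(\tau_t)=b(\tau_t)-G_{t+1}b^\circ(\tau_t)$. Then $E(\tau_0)=\Delta_0$ and
$$E(\tau_t)=B_t(o_t,a_t)E(\tau_{t-1})+\Delta_t(o_t,a_t)b^\circ(\tau_{t-1}).$$
Write $\pi(\tau_t)$ for the product of the action probabilities along $\tau_t$. By (6) and induction,
$$\sum_{\tau_T}\pi(\tau_T)\|E(\tau_T)\|_1\le\sum_{t\le T}|\Delta_t|_t.$$
Bounding the last $m-1$ action probabilities by one,
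$$2\,\mathrm{TV}(P_\theta^\pi,P_{\theta^\circ}^\pi)\le\sum_{\tau_T}\pi(\tau_T)\big\|\mathbb M_{T+1}E(\tau_T)+\Delta_{T+1}b^\circ(\tau_T)\big\|_1\le A^{m-1}\sum_{t=0}^{T+1}|\Delta_t|_t.$$
This proves (2).

**Step 2: prediction errors control residuals.** For $0\le t\le T$, put
$$e(\tau_t)=\|\mathbb M_{t+1}x(\tau_t)-\mathbb M^\circ_{t+1}x^\circ(\tau_t)\|_1,\qquad e_t=\mathbb E\,e(\tau_t),$$
and let $e_{-1}=e_{T+1}=0$. Since $\mathbb M_{t+1}^\dagger\mathbb M_{t+1}=I$, the vector $y(\tau_t)=G_{t+1}x^\circ(\tau_t)-x(\tau_t)$ has $\|y(\tau_t)\|_1\le\omega\,e(\tau_t)$. By marginalization, $\|p(\cdot\mid\tau_t)-p^\circ(\cdot\mid\tau_t)\|_1\le e(\tau_t)$.

For $\tau=\tau_{t-1}$ and $\tau'=(\tau,o,a)$ we have the identity
$$\Delta_t(o,a)x^\circ(\tau)=B_t(o,a)y(\tau)+\big(p(o\mid\tau)-p^\circ(o\mid\tau)\big)x(\tau')-p^\circ(o\mid\tau)y(\tau').$$
With (6), this gives $|\Delta_t|_t\le(\omega+1)e_{t-1}+\omega e_t$ for $1\le t\le T$. At the two ends, $\Delta_0=-y(\tau_0)$ and
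$$\Delta_{T+1}x^\circ(\tau_T)=\mathbb M_{T+1}y(\tau_T)+\mathbb M_{T+1}x(\tau_T)-\mathbb M^\circ_{T+1}x^\circ(\tau_T).$$
Therefore
$$|\Delta_t|_t\le2\omega A^{m-1}(e_{t-1}+e_t)\qquad(0\le t\le T+1).\tag{7}$$

**Step 3: the experiment controls prediction errors.** Write $\mathsf h=\mathsf h_\pi(\theta)$. We find numbers $v_t\ge0$ with
$$e_t\le v_t+12\mathsf h^2,\qquad\sum_tv_t^2\le32A^{2m-2}g\,\mathsf h^2.\tag{8}$$

Let $m=1$. Put $\eta_t=\mathsf h\big(p(\cdot\mid\tau_t),p^\circ(\cdot\mid\tau_t)\big)\le1$, so that $e_t\le2\sqrt2\,\mathbb E\eta_t$. Actions have the same conditional law in both models, so Lemma 5 applies with $Q=\sum_t\eta_t^2$. Take $v_t=2\sqrt2\,\mathbb E[\eta_t\mathbb 1\{Q\le1\}]$. Then
$$\sum_tv_t^2\le8\,\mathbb E\min\{Q,1\}\le32\mathsf h^2,\qquad e_t-v_t\le2\sqrt2\,\mathbb P(Q>1)\le12\mathsf h^2.$$

Let $m\ge2$. Let $\mathsf h_{t,\mathbf a}$ be the Hellinger distance given the draw $(t,\mathbf a)$, so that $\mathsf h^2$ is the average of the $\mathsf h_{t,\mathbf a}^2$. The expected $\ell_1$ distance between two conditional laws is at most the $\ell_1$ distance between the joint laws plus that between the marginals. Hence $e_t\le4\sqrt2\sum_{\mathbf a}\mathsf h_{t,\mathbf a}$. Cauchy–Schwarz gives (8) with $v_t=e_t$.

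In the inhomogeneous case, (7) and (8) give (3) with $\Gamma=\mathrm{poly}\cdot g$. In the homogeneous case we sum (7) over $t$ and use $(\sum_tv_t)^2\le H\sum_tv_t^2$. This gives (3) with $\Gamma=\mathrm{poly}\cdot gH$. ∎

### A.4 Proof of Lemma 3

Start with $n$ empty bins. Process $k=1,\dots,n$ in order, placing $k$ in the first bin whose current contents $G$ violate (4). If this is bin $b$, put $N_k=b-1$. If there is no such bin, discard $k$ and put $N_k=n$. The current contents of the first $N_k$ bins are the required sets.

Associate with a bin the symmetric convex body
$$K=\{x:\|x\|_\infty\le n,\ |x|_j\le1\text{ for all }j\in G\}.$$
When $k$ enters the bin, some $x\in K$ has $|x|_k>2D$. By Hahn–Banach there is a linear functional $f$ with $|f|\le|\cdot|_k$ and $f(x)>2D$. The new body lies in $K\cap\{|f|\le1\}$.

Write $\mathrm{vol}\,K=\int a(u)\,du$, where $a(u)$ is the suitably normalized area of the section $K\cap\{f=u\}$. By symmetry and Brunn's theorem, $a(u)\le a(0)$. So the new body has volume at most $2a(0)$. The old body contains the two cones over the central section with apexes $\pm x$, so its volume is at least $4a(0)$.

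Each insertion therefore at least halves the volume. The volume starts at $(2n)^D$ and never falls below $(2/R)^D$. Thus a bin receives at most $D\log_2(nR)$ indices. Summing $1/b$ over the bins, and adding at most one for the discarded indices, proves the claim. ∎

### A.5 Proof of Lemma 4

Let $\nu\in\{1,M\}$ be the number of keys, and draw the keys independently and uniformly. Run the learner for $n$ episodes and its output policy for one more. Say that key $i$ is *played* if the actions at phases $1,\dots,L$ of a block with key $i$ spell that key. Let $\bar p$ be the average over $i$ of the probability that key $i$ is played at some point in these $n+1$ episodes.

Consider a block that starts idle. Given the past, its transcript up to its last action has law $(1-q)P_0+qP_1$, where $P_1$ and $P_0$ are the laws with and without arming. At most $L$ noisy bits distinguish these laws in the passive version, and at most one in the probe version. Hence $dP_1/dP_0\le\Lambda$.

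**A lower bound on $\bar p$.** The optimal value is at least $1-(1-q)^M\ge2\varepsilon$. So the expected reward of the last episode is at least $\varepsilon/2$. Given the past, a block yields the reward with probability
$$qP_1(\text{played})\le q\Lambda P_0(\text{played})\le2q\Lambda\,\big((1-q)P_0+qP_1\big)(\text{played}).$$
Summing over the $M$ blocks gives $\varepsilon/2\le2q\Lambda M\bar p$. That is, $\bar p\ge1/(16\Lambda)$.

**An upper bound on $\bar p$.** Fix $i$, and consider the null model in which the blocks with key $i$ are never armed. There the transcript is independent of that key, so the key is played with probability at most $(n+1)MA_0^{-L}$.

Now fix all keys, and stop the transcript as soon as key $i$ is played. Before that moment, no block with key $i$ produces $\star$. We bound the divergence of the true stopped transcript from the null one by the chain rule.

- In the passive version, each block with key $i$ contributes at most
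$$\chi^2\big((1-q)P_0+qP_1\,\|\,P_0\big)\le q^2\Lambda.$$
- In the probe version, only probes in such blocks contribute. At a probe the conditional probability of being armed is at most $q$, so each contributes at most $q^2\Lambda$.

Thus the divergence is at most $q^2\Lambda\,\mathbb EX_i$. Here $X_i$ counts these blocks or probes, and the expectation is under the true model.

We have $\sum_iX_i\le X$, where $X=2(n+1)M$ in the passive version. In the probe version $X=n+1$, because a probe leads to the sink. Pinsker's and Jensen's inequalities give
$$\bar p\le\frac{(n+1)M}{A_0^L}+\sqrt{\frac{q^2\Lambda X}{2\nu}}.$$

One of these two terms is at least $1/(32\Lambda)$. If it is the first, we obtain the first term in the lemma. Otherwise $X\ge\nu M^2/(2^{13}\Lambda^3\varepsilon^2)$. Substituting the two values of $X$ and the two values of $\nu$ gives the second term in all four cases. ∎

## B Proofs in Section 4

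### B.1 Proof of Theorem 4

Use the learner of Section 3.1 with $\ell=1$, and drop $\alpha$ from $\iota$. The experiment now runs $\pi$ and records the latent states as well. Lemma 1 still applies, so it suffices to contradict (5) under (1).

A model consists of $D=1+SA+S$ distributions $\theta_x$: the initial law and the columns of the transition and emission matrices. Let $n_x\le H$ count the draws from distribution $x$ in an episode, and put $\eta=\varepsilon/(32D)$. Let $r_x^\pi$ be the largest integer $r$ such that $\mathbb P(n_x\ge r)\ge\eta$ under $\theta^\circ$ and $\pi$. Define
$$\Delta_x(\theta)=\mathsf h(\theta_x,\theta_x^\circ),\qquad|\Delta|_\pi=\max_x\sqrt{r_x^\pi}\,|\Delta_x|.$$

Couple the first $r_x^\pi$ draws from each distribution optimally. The squared Hellinger distance is subadditive on products, and $\mathbb P(n_x>r_x^\pi)<\eta$. Therefore
$$\mathrm{TV}(P_\theta^\pi,P_{\theta^\circ}^\pi)\le D\eta+\sqrt2\,D\,|\Delta(\theta)|_\pi.\tag{9}$$
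Conversely, Lemma 5 with $Q=\sum_xn_x\Delta_x(\theta)^2$ gives
$$\eta\min\{1,|\Delta(\theta)|_\pi^2\}\le4\mathsf h_\pi^2(\theta).\tag{10}$$

Let $n\ge\mathrm{poly}\cdot\iota^3/\varepsilon^3$ with a sufficiently large polynomial. By Lemma 3, some $k$ has $N_k\ge n/(\mathrm{poly}\cdot\iota^2)$. By (1), one of its $N_k$ sets $G$ satisfies $\sum_{j\in G}\mathsf h_{\pi_j}^2(\theta_k)\le2\beta/N_k$. Since $8\beta/(\eta N_k)<1$, inequality (10) gives $|\Delta(\theta_k)|_{\pi_j}^2\le8\beta/(\eta N_k)$ for all $j\in G$. Now (4) and (9) yield
$$\mathrm{TV}(P_{\theta_k}^{\pi_k},P_{\theta^\circ}^{\pi_k})\le\frac\varepsilon{32}+\mathrm{poly}\cdot\Big(\frac1n+\sqrt{\frac{\iota^3}{\varepsilon n}}\Big)\le\frac\varepsilon8,$$
which contradicts (5). ∎

### B.2 Proof of Theorem 5

Throughout, $o(1)$ refers to $w\to\infty$. For $1\le j<J$, put
$$\gamma_j=J^{-3j},\qquad R_j=J^4\gamma_j^{-2},\qquad R=\sum_{j<J}R_j\le J^{6J},\qquad q=2^{-R}J^{-2}.$$
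The family is indexed by $p\in[1/4,3/4]$.

**Actions and rules.** The rules refer to two $w$-bit counters $x,y$ modulo $J$. These counters are functions of the past actions and are not stored in the state.

An increment of type $c\le w$ requires bits $1,\dots,c-1$ to be one and bit $c$ to be zero, and it flips these $c$ bits. An increment of type $w+1$, called an overflow, requires all bits to be one and flips them all. The actions are:

- $\mathrm{tick}(c,c')$, which increments $x$ with type $c$ and $y$ with type $c'$;
- $\mathrm{answer}(a,c')$ for $a\in\{0,1\}$, which requires $x=0$ and increments $y$ with type $c'$.

An action is *legal* if its requirements hold. Each requirement and each effect concerns a single bit, so any one of the $2w$ bits can be tracked and checked in isolation.

A *cycle* begins with one arbitrary action in a hub state, which is also the initial state. The counters are then set to $(x,y)=(0,1)$. The cycle ends at the next action of the form $\mathrm{answer}(a,w+1)$.

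Under legal play, the *level* $j=y-x \bmod J$ runs through $1,\dots,J-1$ and increases at each answer. Between answers, the ticks come in *rounds* of length $J$. In a round at level $j$, the counter $y$ overflows at tick $J-j$, and $x$ overflows exactly $j$ ticks later.

**States.** From the hub, the process enters an *audit* with probability $1-q$ and an *exam* with probability $q$.

An audit stores the index and current value of one uniformly chosen counter bit. It moves to an absorbing sink if a requirement on that bit is violated. Otherwise it returns to the hub when the cycle ends.

An exam stores four bits $(b,u,v,e)$. At the start of each level, $b$ is uniform and $u=v=e=0$. It evolves as follows.

- A tick with $c'=w+1$ sets $u=1$ and draws $v\sim\mathrm{Ber}(J^{-3})$.
- Any other tick multiplies $u$ and $v$ by independent $\mathrm{Ber}(J^{-3})$ and $\mathrm{Ber}(J^{-6})$ variables, respectively. If in addition $c=w+1$ and $e=0$, it then *issues a sample* and sets $e=v$. The sample is $b$ if $u=1$, and a fresh $\mathrm{Ber}(p)$ coin otherwise.
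- An answer $a\ne b$ leads to the sink. An answer $a=b$ starts the next level, or leads to $\star$ if $c'=w+1$.

The state $\star$ is observed, pays the only reward, equal to one, and leads to the sink. Every other state displays a bit, which we store in the state. This bit is the sample if one was just issued, and a fresh fair bit otherwise. There are at most $2(4w+18)+1$ states, and each episode contains at most one exam.

Under legal play at level $j$, the samples are, given $b$, independent Bernoulli variables with mean
$$\bar\mu=(1-\gamma_j)p+\gamma_jb.\tag{11}$$
After each sample, the supply for that level ends with probability $J^{-3}\gamma_j^2$, independently of the sample values.

**Step 1: the optimal value is $1-o(1)$.** An agent that knows $p$ plays legally. At level $j$ it takes $J\gamma_j^{-2}$ rounds. It answers by comparing the mean of the bits displayed at the ends of these rounds with $(1-\gamma_j)p+\gamma_j/2$.

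In an exam, the supply ends too early with probability at most $J^{-2}$ per level. By Hoeffding's inequality, the comparison errs with probability at most $e^{-J/2}$ per level. So the agent passes an exam with probability $1-o(1)$, and it survives every audit.

A cycle takes at most $R$ steps, and $H\ge4^R>RJ/q$. Hence there is time for $J/q$ cycles, and an exam is reached in time with probability at least $1-e^{-J}$.

**Step 2: exams are almost always played legally.** Suppose $n\le J/4-1$. Draw $p$ uniformly, fix the learner's random seed, and run $n$ episodes followed by one episode of the output policy. A *mishap* is the first occurrence of either of these events:

1. a level $j$ of some exam issues more than $R_j$ samples;
2. an illegal action is played during an exam.

A mishap of the first kind has probability at most $J^2e^{-J}$.

For the second kind, condition on the entire past at a visit to the hub. Let $f$ be the probability that the agent plays an illegal action in the coming cycle if all displayed bits are fair.

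In an audit the displayed bits are fair and independent of the audited position. So the first illegal action is caught with probability at least $1/(2w)$. The cycle therefore enters the sink with probability at least $(1-q)f/(2w)\ge f/(4w)$.

An exam issues at most $R$ samples before a mishap of the second kind. Any such exam path is at most $2^R$ times as likely as it would be if its samples were replaced by fair bits. So this mishap occurs in the cycle with probability at most $q2^Rf=f/J^2$.

The sink is entered at most once per episode. Hence the expected sum of $f$ over the hub visits of an episode is at most $4w$. Over at most $J/4$ episodes, a mishap of the second kind has probability at most $w/J$. In total, a mishap has probability $o(1)$.

**Step 3: the first attempt at a level is nearly a guess.** Let $Y_j=1$ if the first exam to reach level $j$ answers it correctly and no mishap has occurred by then. Otherwise let $Y_j=0$. We show that $\mathbb EY_j\le1/2+o(1)$ uniformly in $j$.

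Before this attempt, and before any mishap, the coin of bias $p$ is tossed at most
$$N=J\sum_{i<j}R_i\le\frac{2}{J\gamma_j^2}$$
times. Draw these tosses $\xi=(\xi_1,\dots,\xi_N)$ in advance. Draw in advance also the hidden bit $b$ of this attempt, and define $\bar\mu$ by (11).

The latent states of the current episode have not been disclosed when the agent answers. So its view up to the answer, or up to an earlier mishap, can be simulated from $(\xi,\bar\mu)$ and independent randomness. Consequently,
$$\mathbb EY_j\le\tfrac12+\tfrac12\,\mathrm{TV}\big(\mathrm{Law}(\xi,\bar\mu\mid b=0),\ \mathrm{Law}(\xi,\bar\mu\mid b=1)\big).$$

Put $s=\gamma_j/(1-\gamma_j)\le2\gamma_j$. The pairs $(p,b=0)$ and $(p-s,b=1)$ give the same $\bar\mu$. This shift couples the two uniform priors except with probability $2s$. For $p,p-s\in[1/4,3/4]$, the divergence between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(p-s)$ is at most $16s^2/3$. By Pinsker's inequality, the total variation above is at most
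$$2s+\sqrt{8Ns^2/3}=O(J^{-1/2}).$$

**Step 4: conclusion.** Suppose the last episode earns the reward and there is no mishap. Then every level has been attempted. Each of the $n$ earlier episodes contains at most one first attempt that was not answered correctly. Hence
$$\sum_jY_j\ge J-1-n\ge3J/4.$$
By Steps 2 and 3 and Markov's inequality, the expected reward of the last episode is at most $2/3+o(1)$, for every seed. By Step 1, a $(1/10,1/10)$-learner would earn at least $0.81-o(1)$ in expectation. This is a contradiction for large $w$, so $n\ge J/4$. ∎
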